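# RELAXATION THEOREMS FOR PARABOLIC OPTIMAL CONTROL PROBLEMS WITH STATE-DEPENDENT SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear parabolic systems in which thresholds on a scalar measurement select the active actuator. We ask which solutions of the vanishing-constraint (Filippov) relaxation are limits, with converging cost, of solutions with finitely many transversal switches. The controls are unconstrained, their cost is quadratic, and the initial measurement is not a threshold. Under a high-frequency balance condition on the actuators, the limits are exactly the relaxed solutions in which every active mode is separately tangent to the switching surface. No structure is assumed for the sliding set. The condition holds if the sensor overlaps every actuator. For disjoint actuators, the relaxation can then underestimate the optimal value by an arbitrary factor. The condition also holds for the heat equation in certain smooth geometries where the sensor is adjacent to, or equidistant from, the actuators. There the relaxation is exact. Finally, we treat the heat equation in a convex domain with a smooth sensor region at different positive distances from the actuators. In this case, every relaxed solution with piecewise constant mode weights is a limit.

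**Keywords.** Hybrid systems; Implicit switching; Relaxation gap; Sliding modes; Vanishing constraints.

**2020 Mathematics Subject Classification.** 49J45, 49J20, 93C30.

## 1. INTRODUCTION

In many diffusion processes, an operator chooses how strongly to act, while a measurement decides where the action is applied. A thermostat that hands over from one heater to another is the basic example. Related switching rules occur in models of bacterial activity [18].

Hante and Kuchler [9, 10] study the optimal control of such systems for linear parabolic partial differential equations (PDEs). Following the work of Bock et al. [5] on ordinary differential equations (ODEs), they express the switching rule by vanishing constraints (VCs). They then either convexify the choice of the mode [9] or optimize finitely many switching times by a time transformation [10].

Their analysis assumes that every control produces only transversal switches. This fails as soon as some control holds the measurement at a threshold, which already happens in the benchmark of [10]. Without transversality, the convexified problem contains sliding motions in the sense of Filippov [8], on which two actuators work simultaneously. The two reformulations then give a lower and an upper bound for the optimal value. To know whether either bound is the right one, one needs a relaxation theorem for the hybrid system.

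If the mode is a free decision variable, such theorems are available for PDEs [11]; see [6] for additional combinatorial constraints. Rounding schemes for VCs [13] satisfy the constraints up to a small error. They need not produce solutions of the hybrid system, and we will see that this error can hide an arbitrarily large relative gap.

For ODEs that are discontinuous across an interface, different rules for mixing the modes are known to give different value functions [2, 3]. The velocities that can actually be used on interfaces and junctions have been studied in [1, 4, 16], and our tangency condition is the parabolic counterpart of conditions found there. The Hamilton–Jacobi results in [1, 2, 3, 16] rely on direct control of the velocity normal to the interface. Sliding mode control of parabolic equations with this property is treated in [15, 17]. For ODEs of higher relative degree, fast switching is subject to further obstructions [12]. A sensor placed away from the heaters has infinite relative degree, and we know of no relaxation theorem that covers it.

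In this work, a *limit* means a limit of exact solutions with finitely many transversal switches, with convergence of the states and of the control cost. For unconstrained controls with quadratic cost and an initial state off the switching surfaces, we prove the following.

1. Suppose the actuators are balanced in the sense of Assumption 2.3. Then a relaxed solution is a limit if and only if each of its active modes is tangent to the switching surface (Theorem 3.7). Zeno behavior and Cantor sliding sets are allowed. Consequently, the values of the time-transformed problems converge to the true infimum (Corollary 4.1).
2. The balance condition holds if the sensor overlaps all actuators. If these are disjoint, the ratio of the true to the relaxed value is unbounded (Theorem 4.2).
3. The condition also holds in the adjacent and equidistant geometries of Proposition 2.5. There, *every* relaxed solution is a limit. The corresponding statement fails for a three-point difference model of the heat equation (Remark 4.4).
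4. For the heat equation in a convex domain, let a smooth sensor region have different positive distances from the actuators of neighboring modes. Then every relaxed solution with piecewise constant weights is a limit (Theorem 3.14). We do not know whether the restriction on the weights can be removed in this case.

The mechanism behind the last two results is a boundary layer. At high frequencies, the sensor sees only a thin layer of each actuator. A control of small norm in that layer can therefore outweigh, in the measurement, the chattering of a fixed control of any size. This lets us prescribe the switching pattern at vanishing cost. The use of an oscillation to set a duty cycle is the classical dither idea [20], and the tracking of Gevrey outputs goes back to motion planning for the heat equation [14]. The difficulty here is that every correction must be applied by whichever actuator the resulting output selects.

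Section 2 states the problem and the assumptions. Section 3 contains the relaxation theorems, and Section 4 draws the consequences for optimal values. Section 5 lists open questions. The resolvent estimates are collected in Appendix A.

## 2. PROBLEM FORMULATION

Let $t_{\rm f}>0$, $D\ge2$, and $[D]=\{1,\dots,D\}$. Given thresholds $\Sigma=\{\sigma_1<\dots<\sigma_{D-1}\}$, we set $R_d=(\sigma_{d-1},\sigma_d)$ with $\sigma_0=-\infty$ and $\sigma_D=\infty$. For a Hilbert space $H$, let $U=L^2(0,t_{\rm f};H)$ and $Y=C([0,t_{\rm f}];H)$. We consider

$$
\begin{aligned}
V:=\inf\ & \tfrac12\|y-y_{\rm d}\|_U^2+\tfrac\gamma2\|u\|_U^2\\
\text{s.t. }& y_t=Ay+F_{v(t)}u,\qquad y(0)=y_0,\\
& Sy(t)\in\overline{R_{v(t)}}\quad\text{for a.e. }t,
\end{aligned}\tag{2.1}
$$

where $u\in U$, $v:(0,t_{\rm f})\to[D]$ is measurable, and $y\in Y$ is the mild solution. We call $Sy$ the *output*. The following assumption is in force throughout.

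**Assumption 2.1.**

1. $H$ is real and separable. The operator $A$ is self-adjoint and nonpositive, has compact resolvent, and generates the semigroup $T(t)$.
2. $F_d\in\mathscr L(H)$ for $d\in[D]$, and $Sy=(c,y)$ for some $c\in H$.
3. $\gamma>0$, $y_{\rm d}\in U$, $y_0\in H$, and $Sy_0\notin\Sigma$.

**Definition 2.2.** An admissible triple $(y,u,v)$ for (2.1) is a *hybrid process*. It is *transversal* if $Sy\in C^1((0,t_{\rm f}])$ and $(Sy)'(t)\ne0$ whenever $Sy(t)\in\Sigma$. We write $V_{\rm tr}$ for the infimum over transversal processes.

A transversal process meets $\Sigma$ only finitely often. Problem (2.1) is formulation (2.6) of [10]. Any rule that assigns each threshold to one of its two modes gives a value between $V$ and $V_{\rm tr}$.

By maximal regularity, $f\mapsto\int_0^tT(t-r)f(r)\,dr$ is bounded from $U$ into $H^1(0,t_{\rm f};H)\cap L^2(0,t_{\rm f};D(A))$. It is therefore compact from $U$ into $Y$. The free solution $T(t)y_0$ is analytic for $t>0$. We define

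$$
(L_dw)(t)=\int_0^tST(t-r)F_dw(r)\,dr,\qquad g_d(z)=F_d^*(z-A)^{-1}c .
$$

We extend $(\cdot,\cdot)$ *bilinearly* to the complexification of $H$. The Laplace transform of $L_dw$ is then $(g_d,\hat w)$. The letter $C$ denotes positive constants that may change between occurrences.

**Assumption 2.3 (balanced actuators).** As $|z|\to\infty$ in $\operatorname{Re}z\ge1$, the following hold for all $d\in[D]$.

1. $g_1(z)\ne0$, $\ \|g_d\|=O(\|g_1\|)$, and $\|g_1\|^2=O(|(g_1,g_1)|)$.
2. $\|K_dg_d-g_1\|=o(\|g_1\|)$ for some $K_d\in\mathscr L(H)$.
3. $(g_d(z),x)-z^{-1}SF_dx=o(\|g_1(z)\|)$ for each $x\in H$.

In the *heat setting*, $\Omega\subset\mathbb R^n$ is a bounded domain, $H=L^2(\Omega)$, $A$ is the Dirichlet Laplacian, and $F_du=\chi_{\Omega_d}u$ for nonempty open sets $\Omega_d\subset\Omega$.

**Assumption 2.4 (remote sensor).** We are in the heat setting with $\Omega$ convex. The sensor is $c=\chi_{\Omega_0}$ for a nonempty open set $\Omega_0\Subset\Omega$ with $C^2$ boundary, and $\ell_d:=\operatorname{dist}(\Omega_0,\Omega_d)>0$ for all $d\in[D]$.

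**Proposition 2.5.** *Assumption 2.3 holds in each of the following cases.*

(a) *Overlapping sensor: $SF_d\neq0$ for all $d$.*

(b) *Adjacent sensor: in the heat setting, the sets $\Omega_d\Subset\Omega$ have $C^2$ boundaries and disjoint closures, and $c=c_0\chi_{\Omega\setminus\bigcup_d\Omega_d}$. Here $c_0\in C^2(\overline\Omega)$ does not vanish identically on any $\partial\Omega_d$.*

(c) *Equidistant sensor: Assumption 2.4 holds with $\ell_1=\dots=\ell_D$. The sets $\Omega_0,\dots,\Omega_D\Subset\Omega$ are convex with $C^2$ boundaries, and $\partial\Omega_0$ has positive principal curvatures if $n\geq2$.*

The proof is in Appendix A. In cases (b) and (c), we have $SF_d=0$ for all $d$.

**Example 2.6.** Take $\Omega=(0,1)$ and the actuators $\Omega_1=(\frac16,\frac13)$ and $\Omega_2=(\frac23,\frac56)$ of [10, Section 5]. Let $Sy=\int_{1/2-r}^{1/2+r}y\,dx$ with $0<r\le\frac12$. Cases (a), (b), and (c) occur for $r>\frac16$, $r=\frac16$, and $r<\frac16$, respectively. Up to a constant factor in the equation, the benchmark of [10] is $r=\frac12$.

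## 3. REFORMULATIONS

We first introduce the relaxed problem and a necessary condition for approximability. We then prove sufficiency, first for balanced actuators and afterwards for remote actuators at different distances.

### 3.1. Relaxation and tangency

**Definition 3.1.** A *relaxed process* is a pair $P=(\theta,w)\in L^\infty(0,t_{\rm f})^D\times U^D$ with $\theta_d\ge0$ and $\sum_d\theta_d=1$ such that

$$
y_t=Ay+\sum_dF_dw_d,\quad y(0)=y_0,\qquad \theta_d\operatorname{dist}(Sy,R_d)=0\ \text{ a.e. for all }d, \tag{3.1}
$$

and such that the energy

$$
\mathcal E(P)=\sum_d\int_0^{t_{\rm f}}\frac{\|w_d\|^2}{\theta_d}\,dt
$$

is finite, where $0/0=0$. Its cost is $J(P)=\frac12\|y-y_{\rm d}\|_U^2+\frac\gamma2\mathcal E(P)$, and $V_{\rm rel}$ denotes the infimum of $J$.

Thus $w_d=\theta_du_d$, where $u_d$ is the control of mode $d$. We set $u_d=0$ on $\{\theta_d=0\}$. A hybrid process is identified with $\theta_d=\chi_{\{v=d\}}$ and $w_d=\theta_du$.

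We write $P^j\to P$ if $(\theta^j,w^j)\rightharpoonup(\theta,w)$ in $L^2$ and $\mathcal E(P^j)\to\mathcal E(P)$. This implies $y^j\to y$ in $Y$ and $J(P^j)\to J(P)$. The convergence is metrizable on sets of bounded energy, so limits of limits are limits. The energy is weakly lower semicontinuous because

$$
\int\frac{\|w_d\|^2}{\theta_d}\,dt=\sup_{f\in U}\int\big(2(f,w_d)-\theta_d\|f\|^2\big)\,dt .
$$

It therefore suffices to check $\limsup\mathcal E(P^j)\le\mathcal E(P)$.

**Definition 3.2.** A relaxed process is *tangential* if $\theta_d\,S(Ay+F_du_d)=0$ a.e. on $\{Sy\in\Sigma\}$ for every $d$.

We have $(Sy)'=0$ a.e. on $\{Sy\in\Sigma\}$, and only one mode is active elsewhere. Hence tangency is equivalent to

$$
SF_dw_d=\theta_d\,\beta\quad\text{a.e. for all }d,\qquad\text{where }\beta:=\sum_{d'}SF_{d'}w_{d'} . \tag{3.2}
$$

Every hybrid process is tangential. If all $SF_d$ vanish, so is every relaxed process.

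**Lemma 3.3.** *A sequence of relaxed processes with bounded energy has a subsequence $P^j$ that converges weakly to a relaxed process $P$, with $J(P)\le\liminf J(P^j)$. If all $P^j$ are tangential, so is $P$.*

*Proof.* Choose a weakly convergent subsequence. Then $y^j\to y$ in $Y$, so (3.1) passes to the limit, and the first claim follows.

Let $\Pi_d$ be the projection of $\mathbb R$ onto $\overline{R_d}$, and consider the identity

$$
(\Pi_dSy)'=\theta_dSAy+SF_dw_d . \tag{3.3}
$$

For every relaxed process, it holds a.e. on $\{Sy\notin\Sigma\}$, and its left side vanishes a.e. on $\{Sy\in\Sigma\}$. Thus tangency is equivalent to (3.3) on $(0,t_{\rm f})$ for all $d$. For $\tilde c\in D(A)$,

$$
\|SA(y^j-y)\|_{L^2}\le\|c-\tilde c\|\,\|A(y^j-y)\|_U+\|A\tilde c\|\,\|y^j-y\|_U .
$$

Maximal regularity and the density of $D(A)$ give $SA(y^j-y)\to0$ in $L^2$. Hence (3.3) passes to the limit in the sense of distributions. ∎

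### 3.2. Balanced actuators

Let Assumption 2.3 hold. We first design a transversal output with the desired switching pattern, and then realize this output exactly.

Fix a large $\lambda$ and set $\|w\|_\lambda=\|e^{-\lambda t}w\|_U$. By the Paley–Wiener theorem, a bounded holomorphic multiplier on $\operatorname{Re}z>\lambda$ that is real on the real axis induces a causal operator. Its norm with respect to $\|\cdot\|_\lambda$ is at most the supremum of the multiplier.

Put $g^\dagger=g_1/(g_1,g_1)$. Then $(g_1,g^\dagger)=1$ and $\|g^\dagger\|\le C/\|g_1\|$. For a holomorphic vector function $q$ that is real on the real axis, let $N_q$ be the operator with multiplier $x\mapsto(q,x)g^\dagger$. Then

$$
\|N_q\|_\lambda\le C\sup_{\operatorname{Re}z\ge\lambda}\frac{\|q(z)\|}{\|g_1(z)\|},\qquad L_1N_q\text{ has the multiplier }(q,\cdot), \tag{3.4}
$$

with $C$ independent of large $\lambda$. In particular, $L_d=L_1N_{g_d}$ with $N_{g_d}$ bounded.

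The first lemma shows that output corrections can be applied under any switching pattern at a uniformly bounded cost.

**Lemma 3.4.** *There is $C$ such that, for every measurable $v:(0,t_{\rm f})\to[D]$ and every $f\in U$, some $u\in U$ satisfies*

$$
\sum_dL_d(\chi_{\{v=d\}}u)=L_1f,\qquad\|u\|_U\le C\|f\|_U .
$$

*Proof.* Let $q_d=K_dg_d-g_1$, so that $L_dK_d^*=L_1(\mathrm{Id}+N_{q_d})$. By Assumption 2.3.2, we can choose $\lambda$ with $\|N_{q_d}\|_\lambda\le1/(2D)$. The equation

$$
\tilde f+\sum_dN_{q_d}(\chi_{\{v=d\}}\tilde f)=f
$$

then has a solution with $\|\tilde f\|_\lambda\le2\|f\|_\lambda$. Take $u(t)=K_{v(t)}^*\tilde f(t)$. ∎

Next, we show that the output error caused by tangential chattering is cheap to correct.

**Lemma 3.5.** *Let $P$ be tangential, and let $\chi_d^j=\chi_{\{v^j=d\}}\rightharpoonup\theta_d$. Let $M\subset(0,t_{\rm f})$ be a measurable set on which all $u_d$ are bounded. Then*

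$$
\sum_dL_d\big((\chi_d^j-\theta_d)\chi_Mu_d\big)=L_1f^j\quad\text{with }f^j\to0\text{ in }U .
$$

*Proof.* Write $g_d=q_d+z^{-1}F_d^*c$. If some $SF_d\ne0$, then Assumptions 2.3.1 and 2.3.3 give $|z|^{-1}=O(\|g_1\|)$. Hence $N_{q_d}$ is bounded in all cases.

We claim that $N_{q_d}((\chi_d^j-\theta_d)f)\to0$ for each $f\in U$. By density, it suffices to take $f=\alpha(t)x$ with $\alpha\in L^2(0,t_{\rm f})$ and $x\in H$. On the line $\operatorname{Re}z=\lambda$, the transforms of $(\chi_d^j-\theta_d)\alpha$ are bounded in $L^2\cap L^\infty$ and tend to zero pointwise. The multiplier $(q_d,x)g^\dagger$ vanishes at infinity by Assumption 2.3.3. Plancherel's theorem proves the claim.

The terms $z^{-1}F_d^*c$ contribute the primitive of

$$
b^j=\sum_d(\chi_d^j-\theta_d)\chi_MSF_du_d=-\chi_M\beta\sum_d\chi_{\{\theta_d=0\}}\chi_d^j ,
$$

where we used (3.2). Since $\int_{\{\theta_d=0\}}\chi_d^j\,dt\to0$, we have $b^j\to0$ in $L^2$. If all $SF_d$ vanish, then $b^j=0$. Otherwise, the bounded multiplier $g^\dagger/z$ maps $b^j$ to a null sequence in $U$ whose image under $L_1$ is this primitive. ∎

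**Lemma 3.6.** *Let $P$ be a relaxed process with output $s$. There are $f^j\to0$ in $U$ such that $s^j=s+L_1f^j$ is smooth on $(0,t_{\rm f}]$, has nonzero derivative wherever $s^j\in\Sigma$, and satisfies $\chi_{\{s^j\in R_d\}}\rightharpoonup\theta_d$.*

*Proof.* Since $g_1\not\equiv0$, some kernel $\kappa(t)=ST(t)F_1x$ is not identically zero. By analyticity, it does not vanish identically on any interval.

The functions $\kappa*\alpha=L_1(\alpha x)$ with $\alpha\in C_c^\infty(0,t_{\rm f})$ form a dense subspace $X$ of $\{\phi\in C[0,t_{\rm f}]:\phi(0)=0\}$. Indeed, let a measure on $(0,t_{\rm f}]$ annihilate $X$. Its reflection $\mu$ under $t\mapsto t_{\rm f}-t$ satisfies $\kappa*\mu=0$ on $(0,t_{\rm f})$. By Titchmarsh's theorem [19], the infima of the supports add under convolution. Hence $\mu=0$ on $[0,t_{\rm f})$.

Choose disjoint compact sets $E_d\subset\{s\in\overline{R_d}\}$ such that $\chi_{E_d}$ is weakly close to $\theta_d$. To do so, intersect a fine grid with the sets on which $\{d:\theta_d>0\}$ is constant. Split each resulting cell into parts of measures $\int_{\rm cell}\theta_d\,dt$, and use inner regularity.

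The compact sets

$$
\bigcup_d\big(E_d\cap\{s=\sigma_{d-1}\}\big)\quad\text{and}\quad\bigcup_d\big(E_d\cap\{s=\sigma_d\}\big)
$$

are disjoint and do not contain $0$. Take $\phi\in X$ positive on the first and negative on the second. For all small $\varepsilon>0$, we have $s+\varepsilon\phi\in R_d$ on $E_d$. This inclusion survives uniformly small perturbations.

Now approximate each $w_d$ in $U$ by a smooth function with compact support. Since $L_d=L_1N_{g_d}$, this changes $s+\varepsilon\phi$ by $L_1f$ with $f$ small. The result $\tilde s$ is smooth on $(0,t_{\rm f}]$.

Choose $t_1>0$ with $\tilde s\notin\Sigma$ on $[0,t_1]$, and choose $\phi_0\in X$ positive on $[t_1,t_{\rm f}]$. By Sard's theorem, almost every $\eta$ is a regular value of all $(\sigma_i-\tilde s)/\phi_0$ on $[t_1,t_{\rm f}]$. For small such $\eta$, the function $\tilde s+\eta\phi_0$ meets $\Sigma$ transversally and lies in $R_d$ on $E_d$. The complement of $\bigcup_dE_d$ has arbitrarily small measure, which proves the claim. ∎

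**Theorem 3.7.** *Let Assumptions 2.1 and 2.3 hold. A relaxed process is a limit of transversal hybrid processes if and only if it is tangential. In particular, every relaxed process is such a limit in cases* (b) *and* (c) *of Proposition 2.5.*

*Proof.* Necessity follows from Lemma 3.3.

Let $P$ be tangential. Take $s^j$ from Lemma 3.6, and define $v^j$ a.e. by $s^j\in R_{v^j}$. For $m\in\mathbb N$, set $M=\{\max_d\|u_d\|\le m\}$ and $\tilde u^j=\chi_M\sum_d\chi_d^ju_d$. The target $s^j$ differs from the output generated by $(\tilde u^j,v^j)$ by

$$
(s^j-s)+\sum_dL_d\big((1-\chi_M)w_d\big)-\sum_dL_d\big((\chi_d^j-\theta_d)\chi_Mu_d\big).
$$

By (3.4) and Lemmas 3.5 and 3.6, this equals $L_1f^j$ with

$$
\limsup_j\|f^j\|_U\le\varepsilon_m:=C\sum_d\|(1-\chi_M)w_d\|_U .
$$

Add to $\tilde u^j$ the correction from Lemma 3.4. The resulting output is exactly $s^j$, so we obtain a transversal hybrid process. Moreover,

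$$
\chi_d^j\tilde u^j\rightharpoonup\chi_Mw_d,\qquad\|\tilde u^j\|_U^2\to\sum_d\int_M\theta_d\|u_d\|^2dt .
$$

Since $\varepsilon_m\to0$, a diagonal sequence converges to $P$. ∎

### 3.3. Remote actuators at different distances

Let Assumption 2.4 hold with $\ell_d\ne\ell_{d+1}$ for all $d<D$. The farther of two actuators is now exponentially weaker at high frequencies, and Lemma 3.4 is unavailable. Instead, we create a sign margin that dominates all errors, working backward in time. The following estimates are proved in Appendix A.

**Lemma 3.8.**

(i) *For measurable $O\subset\Omega$ and $\operatorname{Re}z\ge1$,*
$$\|\chi_O(z-A)^{-1}c\|\le\|c\|\,e^{-\operatorname{dist}(O,\Omega_0)\operatorname{Re}\sqrt z}.$$

(ii) *For each $d$ and each $\ell>\ell_d$, there are a ball $B\Subset\Omega_d$ and $\lambda\ge1$ such that $G(z):=(g_d(z),\chi_B)$ satisfies $|G(z)|\ge e^{-\ell\operatorname{Re}\sqrt z}$ for $\operatorname{Re}z\ge\lambda$.*

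(iii) *For $t,t'\in(0,t_{\rm f}+1]$, the kernel $\kappa(t)=ST(t)\chi_B$ satisfies*
$$e^{-C/t}\le\kappa(t)\le Ce^{-1/(Ct)},\qquad\kappa(t')\le C\kappa(t)\ \text{ if }t'\le t+t^2 .$$

By (i), the kernels $F_dT(t)c$, extended by zero, are smooth on $\mathbb R$. In particular, all outputs are smooth for $t>0$.

We say *Gevrey* for Gevrey of order $3/2$. This class contains analytic functions and cutoff functions, and it is closed under products. A Gevrey function $\phi$ with compact support in $[t_*,\infty)$, $t_*\ge0$, satisfies

$$
\|\hat\phi(z)\|\le C\exp\big(-t_*\operatorname{Re}z-|z|^{2/3}/C\big),\qquad\operatorname{Re}z\ge0 .
$$

Conversely, such decay on a vertical line implies the Gevrey property. Lemma 3.8 therefore provides two operators.

*Tracking.* For a scalar $\phi$ as above, let $\Lambda\phi$ be the control with transform $\chi_B\hat\phi/G$. It is Gevrey, vanishes for $t<t_*$, and satisfies

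$$
L_d\Lambda\phi=\phi . \tag{3.5}
$$

*Imitation.* If $\ell_d<\ell<\ell_{d'}$, let $Q$ have the multiplier $(g_{d'},\cdot)/G$. This multiplier decays exponentially in $\operatorname{Re}\sqrt z$. Thus $Q$ is a convolution whose kernel is smooth on $\mathbb R$ and vanishes for $t<0$, and

$$
L_{d'}f=L_d(\chi_BQf)=\kappa*Qf . \tag{3.6}
$$

For a function $f$ on $[0,\infty)$, we put

$$
[f]=\int_{\mathbb R}\|\hat f(\lambda+i\xi)\|\,e^{\operatorname{diam}(\Omega)\sqrt{|\xi|}}\,d\xi .
$$

This is finite for compactly supported Gevrey functions, and $\|f(t)\|\le C[f]$ on $[0,t_{\rm f}]$. We will use

$$
\sqrt{|\xi|/2}\le\operatorname{Re}\sqrt{\lambda+i\xi}\le\sqrt{|\xi|/2}+\sqrt\lambda . \tag{3.7}
$$

**Lemma 3.9.** *Let $[f]<\infty$ and $0<r\le\operatorname{diam}\Omega$. Suppose $F_df(t)$ is supported at distance at least $r$ from $\Omega_0$ for all $t$. Let $\psi$ be smooth and $2\pi$-periodic, with vanishing Fourier coefficients of all orders $|j|<j_0$. Then, for $\omega>0$,*

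$$
\max_{[0,t_{\rm f}]}|L_d(\psi(\omega\,\cdot)f)|\le C[f]\,e^{-r\sqrt{j_0\omega/2}},
$$

*where $C$ is independent of $f$ and $\omega$.*

*Proof.* Laplace inversion, Lemma 3.8(i), and (3.7) give

$$
|L_d(e^{ij\omega t}f)|\le C\int e^{-r\sqrt{|\xi+j\omega|/2}}\,\|\hat f(\lambda+i\xi)\|\,d\xi\le C[f]\,e^{-r\sqrt{|j|\omega/2}} .
$$

The last step uses the subadditivity of the square root. Sum over the Fourier series of $\psi$. ∎

During the construction, we allow $\sum_d\theta_d\le1$ in Definition 3.1. Times at which all weights vanish are *idle*. They carry no control and no constraint.

**Definition 3.10.** Such a process is *$\tau$-strict* if the following hold.

1. On $[\tau,t_{\rm f}]$, we have $\theta_d=\chi_{E_d}$, where $E_d$ is compact and $Sy\in R_d$ on $E_d$.
2. The interval $(0,\tau)$ is divided into finitely many intervals, called *pieces*. On each piece, the weights are constant with sum one, and the oscillation of $Sy$ is less than one third of the smallest distance between thresholds. The last condition is void for $D=2$.

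A piece is *pure* if one weight equals one, and *mixed* otherwise. On a mixed piece, exactly two neighboring modes are active, and $Sy$ equals their common threshold.

The next three lemmas alter a $\tau$-strict process only on its last two pieces. Earlier pieces are unaffected by causality. The output changes arbitrarily little in the uniform norm, so condition 1 on $[\tau,t_{\rm f}]$ and the oscillation bounds persist.

At most one threshold $\sigma$ is attained on the closure of the last two pieces, and only this threshold matters. We label its two modes by $\pm$ so that $\ell_+<\ell_-$. Replacing $(y,w,\Sigma)$ by $(-y,-w,-\Sigma)$ if necessary, we assume that mode $+$ lies above $\sigma$. We write $s=Sy-\sigma$.

**Lemma 3.11.** *Let the last piece $(b,\tau)$ of a $\tau$-strict process be pure. Suppose that $b=0$, or that the preceding piece $(a,b)$ is pure. Then the process is a limit of $b$-strict processes with the same weights on $(0,b)$.*

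*Proof.* If no threshold is attained, the process is already $b$-strict. Suppose next that both pieces have the same mode $\pm$, or that $b=0$, in which case we put $a=0$. Add $\pm\varepsilon\chi_B$ to $w_\pm$ on $(a,\tau)$, with $B\subset\Omega_\pm$. Since $\kappa>0$ and $s(0)\neq0$, we obtain $\pm s>0$ on $[b,\tau]$.

Now let mode $-$ be followed by mode $+$. The argument does not use which actuator is nearer, so it also covers the opposite order. Adding $\varepsilon\chi_B$ to $w_+$ on $(b,\tau)$ gives $s>0$ on $(b,\tau]$.

Choose a Gevrey function $\phi$ with compact support in $(a,\infty)$ such that $\phi\le0$ on $(a,b)$, $\phi(b)=0$, and $\phi'(b)>0$. Using (3.5) for mode $-$, add a small positive multiple of $\chi_{(a,b)}\Lambda\phi$ to $w_-$. The output of $\chi_{(a,b)}\Lambda\phi$ is smooth and equals $\phi$ up to time $b$. Hence $s\le0$ on $(a,b)$, and $s(t)\ge\eta(t-b)$ on $[b,\tau]$ for some $\eta>0$.

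Finally, make $(b,b+\delta)$ idle. Since $\|F_+T(t)c\|\le Ct$, this changes $s(t)$ by at most $C(t-b)\int_b^{b+\delta}\|w_+\|\,dr$. For small $\delta$, we therefore have $s>0$ on $[b+\delta,\tau]$. ∎

The next lemma treats the exit from a sliding motion into the farther mode. It inserts a short piece of the nearer mode.

**Lemma 3.12.** *Let the last two pieces of a $\tau$-strict process be a mixed piece $(a,b)$ and a pure piece $(b,\tau)$ of mode $-$. Then the process is a limit of $b$-strict processes whose last two pieces are a mixed piece $(a,b')$ and a pure piece $(b',b)$ of mode $+$.*

*Proof.* Take $B\subset\Omega_+$ and $Q$ as in (3.6). For small $h>0$, let $b'=b-h^2$ and $f=\chi_{(b',b+h)}w_-$. Let $\tilde f$ be the $H$-valued cubic polynomial on $(b+h,b+2h)$, extended by zero, that has the same moments of orders $0,\dots,3$ as $f$. By scaling, $\|\tilde f\|_U\le C\|f\|_U\to0$ as $h\to0$.

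Replace $w_-$ by $w_--f+\tilde f$. This changes $s$ by $\kappa*q$, where $q=Q(\tilde f-f)$ vanishes for $t<b'$. A Taylor expansion of the kernel of $Q$ gives $|q|\le Ch^4\|\tilde f-f\|_{L^1}\le h^4$ for small $h$.

Next, add to $w_+$ the control

$$
\big(2h^4\chi_{(b',b)}-\chi_{(b-h^3,b)}\big)\chi_B ,
$$

which also tends to zero in $U$. The total change of $s$ is

$$
\kappa*q_1-\kappa*\chi_{(b-h^3,b)},\qquad q_1=q+2h^4\chi_{(b',b)} .
$$

Here $|q_1|\le3h^4$, and $q_1\ge h^4$ on $(b',b)$. We determine the sign of this change with Lemma 3.8(iii).

- On $[b',b-h^3]$, the first term is nonnegative and the second vanishes.
- On $[b-h^3,b]$, the first term is at least $\frac14h^6e^{-4C/h^2}$ and the second is at most $Ce^{-1/(Ch^3)}$. The change is positive for small $h$.
- At $t=b+r$ with $h\le r\le\tau-b$, the first term is at most $3h^4\int_0^{r+h^2}\kappa\le Ch^4\kappa(r)$. The second equals $\int_r^{r+h^3}\kappa\ge h^3\kappa(r)/C$. The change is negative for small $h$.

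The new output thus satisfies $s=0$ on $[a,b']$, $s\ge0$ on $[b',b]$, and $s<0$ on $[b+h,\tau]$. Assign mode $+$ to $(b',b)$, make $(b,b+h)$ idle, and let $h\to0$. ∎

We now remove a mixed piece. This is the main step.

**Lemma 3.13.** *Let $(a,b)$ be a mixed piece of a $\tau$-strict process. Suppose that $b=\tau$, or that $(b,\tau)$ is a pure piece of mode $+$. Then the process is a limit of $a'$-strict processes, with $a'\in(a,b)$, whose last piece $(a,a')$ is pure.*

*Proof.* Let $\vartheta_\pm$ be the weights on $(a,b)$. We have $s=0$ on $[a,b]$ and $s\ge0$ on $[a,\tau]$. The operators $\Lambda$ and $Q$ refer to balls in $\Omega_+$. All added controls are cut off at $\tau$, which does not affect the output on $[0,\tau]$. Fix a small $\delta>0$ and set $a'=a+\delta$. Steps 1 and 2 only prepare the controls. The new weights are chosen in Step 4.

*Step 1: clearing the ends.* Let $f$ be the restriction of $w_-$ to $(a,a+6\delta)\cup(b-3\delta,b)$. Subtract $f$ from $w_-$ and add $\chi_BQf$ to $w_+$. By (3.6), $s$ is unchanged on $[0,\tau]$. The change of the controls tends to zero in $U$ as $\delta\to0$.

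Next, add $\Lambda\phi$ to $w_+$, where $\phi$ is a small positive multiple of a Gevrey function that is positive on $(a,a+3\delta)$ and zero elsewhere.

*Step 2: smoothing in time.* The function $s_0(t)=ST(t-a')y(a')-\sigma$ is analytic for $t>a'$. Let $\mu_\eta\ge0$ be a Gevrey mollifier supported in $[0,\eta]$. On $(a',\tau)$, replace $w_\pm$ by $\mu_\eta*(\chi_{(a',\tau)}w_\pm)$. On $[a'+\eta,\tau]$, this turns $s$ into

$$
\mu_\eta*s+(s_0-\mu_\eta*s_0).
$$

Fix a Gevrey cutoff $\zeta$ with compact support in $(a',\infty)$ and $\zeta=1$ on $[a+2\delta,\tau]$. For small $\eta$, subtract $\Lambda(\zeta(s_0-\mu_\eta*s_0))$ from $w_+$. This control tends to zero in $U$ as $\eta\to0$, because $\mu_\eta*s_0\to s_0$ uniformly on a complex neighborhood of $\operatorname{supp}\zeta$.

For small $\eta<\delta$, the new $s$ equals $\mu_\eta*s$ on $[a+2\delta,\tau]$ and is still positive on $[a',a+2\delta]$. After an arbitrarily small change in $U$, we may therefore assume:

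- $s\ge0$ on $[a,\tau]$, and $s=0$ on $[a+4\delta,b]$;
- $w_\pm$ are Gevrey on $(a',\tau)$;
- $w_-=0$ on $(a,\tau)\setminus I$, where $I=[a+6\delta,b-2\delta]$.

*Step 3: modulation.* Fix $\varepsilon>0$. The periodic sets $\{\varphi:\pm(\cos\varphi-\cos\pi\vartheta_+)>0\}$ have densities $\vartheta_\pm$. Choose closed periodic arcs $\Gamma_\pm$ inside them with densities at least $\vartheta_\pm-\varepsilon$. Enlarging the arcs if necessary, choose smooth $2\pi$-periodic functions as follows, where a bar denotes the mean.

- $\psi_\pm$ are real and supported in $\Gamma_\pm$, with $\overline{\psi_\pm}=1$ and $\overline{\psi_\pm^2}\le1/\vartheta_\pm+\varepsilon$.
- $\psi_0$ is real and supported in $\Gamma_+$. Its Fourier coefficients of orders $-1,0,1$ are $0,1,0$.
- $\psi_1$ is complex and supported in $\Gamma_+$. Its Fourier coefficients of orders $-1,0,1$ are $0,0,1$.

The last two exist because $1,\cos,\sin$ are linearly independent on every arc.

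Let $O=\{x\in\Omega_+:\operatorname{dist}(x,\Omega_0)<\ell''\}$. Since $\Omega_+$ is open, $O$ decreases to the empty set as $\ell''\downarrow\ell_+$. We can thus fix

$$
\ell_+<\ell<\ell'<\ell''<\min\{\sqrt2\,\ell_+,\ \ell_-\}\quad\text{with}\quad\overline{\psi_0^2}\;\|\chi_Ow_+\|_U^2\le\varepsilon .
$$

From now on, $\Lambda$ and $\lambda$ belong to this exponent $\ell$. Put $\varepsilon_\omega=e^{-\ell'\sqrt{\omega/2}}$.

Choose Gevrey cutoffs $\zeta_1,\zeta_2$ with values in $[0,1]$ and supports in $(a+4\delta,b)$, such that $\zeta_1=1$ on $I$ and $\zeta_2=1$ on $\operatorname{supp}\zeta_1$. Let $\phi_*$ be Gevrey, compactly supported in $[a,\infty)$, and positive on $(a,\tau]$. Define

$$
f_\omega=w_++\varepsilon_\omega\Lambda\big((1-\zeta_1)\phi_*-\zeta_1\cos\pi\vartheta_+\big),\qquad
\alpha_\omega=\varepsilon_\omega e^{-i\omega t}\Lambda(e^{i\omega t}\zeta_1).
$$

The numbers $[\zeta_2f_\omega]$ are bounded in $\omega$. Since $\hat\alpha_\omega(z)=\varepsilon_\omega\chi_B\hat\zeta_1(z)/G(z+i\omega)$, Lemma 3.8(ii) and (3.7) give

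$$
[\alpha_\omega]\le Ce^{-(\ell'-\ell)\sqrt{\omega/2}}\to0 .
$$

On $(a,\tau)$, the new controls are

$$
\begin{aligned}
w_-^\omega&=\psi_-(\omega t)w_-,\\
w_+^\omega&=(1-\zeta_2)f_\omega+\zeta_2\big(\psi_+(\omega t)\chi_{\Omega\setminus O}+\psi_0(\omega t)\chi_O\big)f_\omega+\operatorname{Re}\big(\psi_1(\omega t)\alpha_\omega\big).
\end{aligned}
$$

*Step 4: the switching rule.* By (3.5), the unmodulated controls $w_-$ and $f_\omega+\operatorname{Re}(e^{i\omega t}\alpha_\omega)$ turn $s$ into $s+\varepsilon_\omega k_\omega$ on $[a,\tau]$, where

$$
k_\omega=(1-\zeta_1)\phi_*+\zeta_1(\cos\omega t-\cos\pi\vartheta_+).
$$

The new controls differ from these by the real parts of four terms. Lemma 3.9 applies to each of them, with the following parameters.

| Term | Mode | $r$ | $j_0$ |
|---|---|---|---|
| $(\psi_-(\omega t)-1)\zeta_2w_-$ | $-$ | $\ell_-$ | 1 |
| $(\psi_+(\omega t)-1)\zeta_2\chi_{\Omega\setminus O}f_\omega$ | $+$ | $\ell''$ | 1 |
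| $(\psi_0(\omega t)-1)\zeta_2\chi_Of_\omega$ | $+$ | $\ell_+$ | 2 |
| $(\psi_1(\omega t)-e^{i\omega t})\alpha_\omega$ | $+$ | $\ell_+$ | 2 |

In every row, $r\sqrt{j_0}>\ell'$. Hence the new output satisfies

$$
s^\omega=s+\varepsilon_\omega\big(k_\omega+o(1)\big)\quad\text{uniformly on }[a,\tau]. \tag{3.8}
$$

By causality, the error term vanishes on $[a,a']$, so $s^\omega\ge0$ there. Consider the compact sets

$$
E_+^\omega=\{t\in[a',\tau]:\zeta_1(t)=0\text{ or }\omega t\in\Gamma_+\},\qquad E_-^\omega=\{t\in I:\omega t\in\Gamma_-\}.
$$

On $E_\pm^\omega$, the function $\pm k_\omega$ has a positive lower bound independent of $\omega$. By (3.8), $\pm s^\omega>0$ on $E_\pm^\omega$ for large $\omega$. Moreover, $w_\pm^\omega$ vanishes on $[a',\tau]\setminus E_\pm^\omega$. We thus obtain an $a'$-strict process by using mode $+$ on $(a,a')$ and the weights $\chi_{E_\pm^\omega}$ on $[a',\tau]$.

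*Step 5: convergence.* As $\omega\to\infty$, we have $w_\pm^\omega\rightharpoonup w_\pm$. The weak limits of the new weights differ from the old weights by at most $C(\varepsilon+\delta)$ in $L^1$.

For a real profile $\psi$ of mean one and $\zeta\in[0,1]$, the mean of $(1-\zeta+\zeta\psi)^2$ is at most $\overline{\psi^2}$. The limit of the energy on $(a,\tau)$ is therefore at most

$$
\sum_\pm\Big(\frac1{\vartheta_\pm}+\varepsilon\Big)\int_a^b\|w_\pm\|^2dt+\int_b^\tau\|w_+\|^2dt+\varepsilon .
$$

Letting $\varepsilon$ and $\delta$ tend to zero completes the proof. ∎

**Theorem 3.14.** *Let Assumptions 2.1 and 2.4 hold, and let $\ell_d\ne\ell_{d+1}$ for all $d<D$. Then every relaxed process whose weights are constant on the intervals of a finite partition is a limit of transversal hybrid processes.*

*Proof.* After refining the partition, the given process $P$ is $t_{\rm f}$-strict.

We claim that every $\tau$-strict process is a limit of $0$-strict processes. We use induction on the number of pieces plus the number of mixed pieces. If this number is positive, then one of Lemmas 3.11–3.13 applies. Lemmas 3.11 and 3.13 reduce the number. Lemma 3.12 preserves it and leads to the situation of Lemma 3.13. This proves the claim.

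Now take a $0$-strict process close to $P$. Its output lies in one interval $R_{d_0}$ on some $[0,t_1]$. Add $\eta\chi_{(0,t_1)}\chi_B$ to $w_{d_0}$, with $B\subset\Omega_{d_0}$. This changes the output by $\eta\phi_0$, where $\phi_0$ is smooth and positive on $(0,t_{\rm f}]$. As in Lemma 3.6, the new output meets $\Sigma$ transversally for almost every small $\eta$.

Define $v$ by this output and put $u=\sum_dw_d$. Each $w_d$ vanishes outside $\{v=d\}$, so we obtain a transversal hybrid process. Finally, $v=d$ on $E_d$, and the measure of the idle set tends to zero along the approximation because the weights of $P$ sum to one. Hence these hybrid processes converge to $P$. ∎

## 4. OPTIMAL VALUES

Let $V_{\mathscr M}$ be the infimum of the time-transformed problem (3.2) of [10] with $\mathscr M$ major intervals. By [10, Lemmas 3.13 and 3.14], each of its admissible points gives a hybrid process with finitely many switches and the same cost. Conversely, each such process is obtained for all large $\mathscr M$. Hence $V_{\mathscr M}$ converges to the infimum over hybrid processes with finitely many switches.

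**Corollary 4.1.**

(i) *Under Assumptions 2.1 and 2.3,*
$$V=V_{\rm tr}=\lim_{\mathscr M\to\infty}V_{\mathscr M}=\min\{J(P):P\text{ tangential}\}.$$
*Moreover, $V=V_{\rm rel}$ if and only if the relaxed problem has a tangential minimizer. This is always the case if all $SF_d$ vanish.*

(ii) *Under the assumptions of Theorem 3.14,*
$$V_{\rm tr}=\lim_{\mathscr M\to\infty}V_{\mathscr M}=\inf\{J(P):P\text{ relaxed with piecewise constant weights}\}.$$

*Proof.* The control $u=0$ gives a hybrid process. By Lemma 3.3, $J$ attains its minimum over both the relaxed and the tangential processes. The claims now follow from Theorems 3.7 and 3.14. ∎

For an overlapping sensor, the tangency condition cannot be dropped.

**Theorem 4.2.** *Let Assumption 2.1 hold, let $SF_d\ne0$ for all $d$, and let the ranges of the $F_d$ be pairwise orthogonal. Then there is $y_{\rm d}\in U$ such that*

$$
V_{\rm rel}=O(\gamma)\quad\text{and}\quad V/\gamma\to\infty\qquad\text{as }\gamma\downarrow0 .
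$$

*Proof.* Let $Sy_0\in R_{d_0}$, and let $d_1$ be a neighboring mode with common threshold $\sigma$. Put $e_d=F_d^*c/\|F_d^*c\|^2$ and $G_d=(g_d,e_d)$. Then $zG_d(z)\to1$ as $|z|\to\infty$. For large $\lambda$, the multiplier $1/(zG_{d_0})$ is therefore bounded, and $|G_{d_1}/G_{d_0}-1|\le\frac12$ on $\operatorname{Re}z\geq\lambda$.

The first property shows that $\alpha\mapsto L_{d_0}(\alpha e_{d_0})$ maps $L^2$ onto the $H^1$ functions that vanish at $0$. Hence some control $\alpha_0e_{d_0}$ keeps the output in $\overline{R_{d_0}}$ and holds it at $\sigma$ on $I=[t_{\rm f}/2,t_{\rm f}]$.

Let $\alpha_1=N\chi_I$ with $N>0$, and define $\alpha$ by $\hat\alpha=-(G_{d_1}/G_{d_0})\hat\alpha_1$. The controls

$$
w_{d_0}=(\alpha_0+\alpha)e_{d_0},\qquad w_{d_1}=\alpha_1e_{d_1}
$$

produce the same output. With mode $d_0$ before $I$ and the weights $\frac12,\frac12$ on $I$, they form a relaxed process $\bar P$ with state $\bar y$.

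We have $\|\alpha+\alpha_1\|_\lambda\le\frac12\|\alpha_1\|_\lambda$. For large $N$, it follows that $\|\alpha_0+\alpha+\alpha_1\|_\lambda<\|\alpha_1\|_\lambda$. Thus $\alpha_0+\alpha<0$ on a subset of $I$ of positive measure. On this subset,

$$
SF_{d_0}w_{d_0}<0<SF_{d_1}w_{d_1},
$$

which violates (3.2). By orthogonality, the state determines every $F_dw_d$. Hence no tangential process has the state $\bar y$.

Take $y_{\rm d}=\bar y$. Then $V_{\rm rel}\le\frac\gamma2\mathcal E(\bar P)$. If $V/\gamma$ were bounded along a sequence $\gamma\to0$, there would be hybrid processes of bounded energy whose states converge to $\bar y$ in $U$. This contradicts Lemma 3.3. ∎

The square roots of $V$ and $V_{\rm rel}$ are Lipschitz in $y_{\rm d}$. For fixed $\gamma$, the gap therefore persists on an open set of targets, which includes smooth ones. The control $\alpha_0e_{d_0}$ also shows that the transversality assumption of [10] cannot hold for an overlapping sensor.

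**Example 4.3.** In Example 2.6, the equality $V=V_{\rm rel}$ holds for all data satisfying Assumption 2.1 if and only if $r\le\frac16$. For $r>\frac16$, the gap remains if the relaxed modes must share one control. Indeed, $\bar y$ is also generated by the common control $2(w_{d_0}+w_{d_1})$ on $I$. In contrast, $V_{\mathscr M}\to V$ for every $r$.

**Remark 4.4.** The condition $SF_d=0$ alone does not make every sliding motion a limit. Let $\dim H<\infty$, $D=2$, $\sigma_1=0$, and $SF_1=SF_2=0$. By Kato's inequality, every hybrid process satisfies

$$
(\max\{Sy,0\})''\ge\theta_2SA^2y+SAF_2w_2
$$

in the sense of distributions. This passes to weak limits, so the right side is nonpositive on every sliding interval of a limit.

Now take $A=\operatorname{tridiag}(1,-2,1)$ on $\mathbb R^3$ and $Sy=y_2$. Let $F_1$ and $F_2$ project onto the first and third coordinate. The relaxed dynamics can rest at $y=(-1,0,1)$, where the right side equals $2$. No limit of hybrid processes can rest there.

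## 5. CONCLUSION

For balanced actuators, we have identified the closure of the transversal solutions without any assumption on the sliding set. In this class, the values of the time-transformed problems converge to the true infimum. The VC relaxation is exact if the sensor does not see the actuators directly, and it can fail by an arbitrary factor if the sensor overlaps disjoint actuators. Adding the constraint (3.2) restores exactness throughout the class.

For remote actuators at different distances, we have proved approximability only for piecewise constant weights. This covers relaxed problems whose weights are constant on a time grid. It leaves open whether $V_{\rm tr}=V_{\rm rel}$ in that geometry, because our backward induction does not pass an accumulation point of pieces. Other open cases are bounded controls, several sensors, and sensors that overlap only some of the actuators.

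## APPENDIX A

We prove Lemma 3.8 and Proposition 2.5. Throughout, $\operatorname{Re}z\ge1$ and $k=\sqrt z$, so that $1\le\operatorname{Re}k\le|k|\le\sqrt2\operatorname{Re}k$. Asymptotic statements refer to $|z|\to\infty$.

In the heat setting, the spectral theorem gives

$$
(z-A)^{-1}=k^{-1}\int_0^\infty e^{-kr}\cos(r\sqrt{-A})\,dr .
$$

As in [7], the unit propagation speed of the wave equation yields

$$
\|\chi_O(z-A)^{-1}\chi_{O'}\|_{\mathscr L(H)}\le e^{-\operatorname{dist}(O,O')\operatorname{Re}k} \tag{A.1}
$$

for measurable $O,O'\subset\Omega$.

Under Assumption 2.4, let $\rho=\operatorname{dist}(\cdot,\Omega_0)$. Call $x\in\Omega\setminus\overline{\Omega_0}$ *regular* if $|x-\cdot|$ has a unique minimizer on $\partial\Omega_0$ and this minimizer is nondegenerate. The regular points form an open set on which $\rho$ is $C^2$. This set is dense in $\Omega\setminus\overline{\Omega_0}$, since it contains the interior of every shortest segment to $\Omega_0$. If $\Omega_0$ is convex, all points are regular.

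**Lemma A.1.** *Let Assumption 2.4 hold, and let $K$ be a compact set of regular points. There are a continuous function $a>0$ on $K$ and $\varepsilon>0$ such that, on $K$,*

$$
(z-A)^{-1}c=z^{-1}(a+o(1))e^{-k\rho}+r_z .
$$

*The term $o(1)$ is uniform on $K$, and $\|r_z\|_{L^2(K)}\le Ce^{-(\operatorname{dist}(K,\Omega_0)+\varepsilon)\operatorname{Re}k}$.*

*Proof.* For $r$ in compact subsets of $(0,\infty)$, the fundamental solution of $z-\Delta$ in $\mathbb R^n$ is

$$
c_nk^{(n-3)/2}r^{(1-n)/2}e^{-kr}\big(1+O(|k|^{-1})\big),\qquad c_n>0 .
$$

Let $p^0$ be its convolution with $c$. For $x\in K$, the phase $|x-\cdot|$ has a unique nondegenerate minimum on $\overline{\Omega_0}$, at a boundary point where its gradient is nonzero. Laplace's method contributes a factor $k^{-(n+1)/2}$ and gives $p^0=z^{-1}(a+o(1))e^{-k\rho}$ uniformly on $K$. The method applies to our complex $k$ because $|k|\le\sqrt2\operatorname{Re}k$ permits dominated convergence after rescaling.

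Since $\Omega$ is convex, some $\eta\in C_c^\infty(\Omega)$ equals one near the convex hull of $K\cup\overline{\Omega_0}$. Then

$$
(z-A)^{-1}c=\eta p^0+(z-A)^{-1}\big(2\nabla\eta\cdot\nabla p^0+p^0\Delta\eta\big).
$$

On $\operatorname{supp}\nabla\eta$, we have $|p^0|+|\nabla p^0|\le C|k|^ne^{-\rho\operatorname{Re}k}$. There we also have $\rho+\operatorname{dist}(\cdot,K)>\operatorname{dist}(K,\Omega_0)$, since equality can only occur in the convex hull. Split $\operatorname{supp}\nabla\eta$ into finitely many sets of small diameter and apply (A.1) to each. ∎

*Proof of Lemma 3.8.* Part (i) follows from (A.1).

For (ii), choose a regular point of $\Omega_d$ at which $\rho<\ell$. On a sufficiently small closed ball $\overline B$ around it, $\rho$ has a unique nondegenerate minimum, located on the boundary. Lemma A.1 and Laplace's method give

$$
G(z)\sim Ck^{-(n+5)/2}e^{-k\operatorname{dist}(B,\Omega_0)} .
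$$

Since $\operatorname{dist}(B,\Omega_0)<\ell$, the lower bound holds for large $\lambda$.

For (iii), recall that the Dirichlet heat kernel equals the Gaussian $(4\pi t)^{-n/2}e^{-|x-x'|^2/4t}$ times the probability that the Brownian bridge from $x$ to $x'$ stays in $\Omega$. By convexity, the segments from $\Omega_0$ to $B$ have a uniform positive distance from $\partial\Omega$. This probability is therefore bounded below for $t\le t_{\rm f}+1$.

It remains to check the estimates for the Gaussian, with $|x-x'|$ in a compact subset of $(0,\infty)$. The two exponential bounds are immediate. The Gaussian increases for small $t$ and is bounded above and below afterwards, which covers $t'\le t$. For $t\le t'\le t+t^2$, use $1/t-1/t'\le1$. ∎

The next lemma verifies the balance condition for transfer functions of boundary layer type.

**Lemma A.2.** *In the heat setting, let $SF_d=0$ for all $d$. Suppose there are $\nu>0$, a scalar function $m(z)\ne0$, and bounded measurable real functions $a_d$ and $\rho_d>0$ on $\Omega_d$ with the following properties.*

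1. *The function $W_d(r)=\int_{\{\rho_d<r\}}a_d^2\,dx$ is continuous, and $W_d(r)\sim b_dr^\nu$ as $r\downarrow0$ with $b_d>0$.*
2. *$\|g_d(z)/m(z)-a_de^{-k\rho_d}\|_{L^2(\Omega_d)}=o(|k|^{-\nu/2})$.*

*Then Assumption 2.3 holds.*

*Proof.* Put $\tilde\rho_d=(W_d(\rho_d)/b_d)^{1/\nu}$. The image of the measure $a_d^2\,dx$ under $\tilde\rho_d$ is $b_d\,d(r^\nu)$ on an interval $(0,r_d)$. Moreover, $\tilde\rho_d/\rho_d\to1$ as $\rho_d\to0$, and

$$
|e^{-k\rho_d}-e^{-k\tilde\rho_d}|\le|k|\,|\rho_d-\tilde\rho_d|\,e^{-\min\{\rho_d,\tilde\rho_d\}\operatorname{Re}k}.
$$

Hence property 2 also holds with $\tilde\rho_d$ in place of $\rho_d$.

Let $X=L^2((0,\min_dr_d),d(r^\nu))$, with functions extended by zero. The maps $J_df=b_d^{-1/2}a_df(\tilde\rho_d)$ are isometries from $X$ into $H$. With $e_k(r)=e^{-kr}$, we have

$$
g_d/m=b_d^{1/2}J_de_k+o(|k|^{-\nu/2}),
$$

and

$$
\|e_k\|_X^2\sim\frac{\Gamma(\nu+1)}{(2\operatorname{Re}k)^\nu},\qquad(e_k,e_k)_X\sim\frac{\Gamma(\nu+1)}{(2k)^\nu}.
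$$

This gives Assumption 2.3.1, and it gives Assumption 2.3.2 with $K_d=(b_1/b_d)^{1/2}J_1J_d^*$. Finally, $e_k/\|e_k\|_X$ concentrates at $r=0$ and thus tends weakly to zero. This gives Assumption 2.3.3. ∎

*Proof of Proposition 2.5.* (a) By the spectral theorem, $zg_d(z)\to F_d^*c\ne0$ in norm. All three conditions follow, with any $K_d$ that maps $F_d^*c$ to $F_1^*c$.

(b) Let $\varrho$ be the signed distance to the boundary of $O=\bigcup_d\Omega_d$, positive inside $O$. Choose $\eta\in C_c^\infty(\Omega)$ equal to one near $\partial O$ and supported where $\varrho$ is $C^2$. Define

$$
p=\frac{\eta c_0}{z}\cdot\begin{cases}\frac12e^{-k\varrho},&\varrho>0,\\[2pt]1-\frac12e^{k\varrho},&\varrho\le0.\end{cases}
$$

The values and first derivatives match at $\varrho=0$, so $p\in D(A)$. Since $|\nabla\varrho|=1$,

$$
|(z-\Delta)p-\eta c|\le C|k|^{-1}e^{-|\varrho|\operatorname{Re}k}+C|k|^{-2}.
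$$

The right side is $O(|k|^{-3/2})$ in $L^2$. As $\|(z-A)^{-1}\|\le|k|^{-2}$, we obtain $(z-A)^{-1}(\eta c)=p+O(|k|^{-7/2})$ in $L^2$. By (A.1), the contribution of $(1-\eta)c$ is exponentially small on $O$.

Lemma A.2 therefore applies with $m=1/(2z)$, $a_d=c_0$, $\rho_d=\varrho$, $\nu=1$, and $b_d=\int_{\partial\Omega_d}c_0^2$.

(c) Apply Lemma A.1 with $K=\overline{\Omega_d}$. By the convexity and curvature assumptions, $\rho$ has a unique nondegenerate minimum on $\overline{\Omega_d}$, at a boundary point. Consequently,

$$
\int_{\Omega_d\cap\{\rho<\ell_1+r\}}a^2\,dx\sim b_dr^{(n+1)/2}\quad\text{with }b_d>0 .
$$

This integral is continuous in $r$, since the positive level sets of $\rho$ have measure zero. Lemma A.2 applies with $m=z^{-1}e^{-k\ell_1}$, $a_d=a$, $\rho_d=\rho-\ell_1$, and $\nu=(n+1)/2$. ∎
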